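# Supervised autoencoders: Optimal stability without representative points

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability explains why a learned model does not hinge on a few of its training examples. Le, Patterson and White showed that a reconstruction loss makes a linear supervised autoencoder stable at rate $O(1/t)$ on $t$ samples, provided the sample contains a representative subset satisfying two further conditions. We remove both conditions and determine the rate. For every bounded distribution in dimension $d$, replacing or deleting one example changes the supervised loss at a new point by $O(\sqrt{\min(d,t)}/t)$ in expectation. This is optimal for all $d\ge2$ and $t\ge3$, whereas the earlier argument cannot give less than order $d/t$ even on isotropic data. We also prove a tail bound, a square-root law for changing many examples, and an optimal bound in terms of effective dimension. For strongly convex losses, the result extends to joint training of all layers when the hidden layer has at least $d$ units, and fails for every smaller width.

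## 1 Introduction

Stability is one of the oldest routes to guarantees in learning theory. If changing a training example barely changes the loss at a new point, then leave-one-out estimates are accurate [2, 3] and jackknife prediction intervals are reliable [4, 5]. The usual way to obtain stability is an $\ell_2$ penalty [2], at the price of shrinking all the weights.

Auxiliary tasks offer another way. Liu et al. [6] showed that they can act as stabilizing regularizers. Le, Patterson and White [1] developed this idea for the *supervised autoencoder* (SAE), whose auxiliary task is to reconstruct the input, and proved an $O(1/t)$ bound for linear SAEs with fixed output weights. Jarrett and van der Schaar [7] gave a similar analysis for autoencoders of the targets. All three analyses rely on a subset of training vectors from which new vectors can be rebuilt with small coefficients. The dependence on the dimension and on the distribution is absorbed into the constants describing that subset.

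In this work, we show that the subset is unnecessary, and that the bound improves without it.

- Under only the first four of the six assumptions of [1], changing $j$ examples changes the supervised loss by $O(\sqrt{j\min(d,t)}/t)$ in expectation, for any choice of minimizers. A tail bound holds as well (Theorem 1).
- For smooth losses, $d$ can be replaced by an effective dimension (Theorem 2). This covers kernel SAEs with arbitrarily many centers.
- Lower bounds show that the dependence on dimension, sample size, $j$, confidence and eigenvalue decay cannot be improved in general (Theorem 3).
- With strongly convex losses, the output weights may also be learned if the hidden width is at least $d$ (Corollary 2). This fails for every smaller width (Proposition 1).

To our knowledge, these are the first distribution-free bounds of order $\sqrt d/t$ for this notion of stability, even for norm-constrained least squares.

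## 2 Supervised autoencoders and stability

Let $S=(z_1,\dots,z_t)$ be i.i.d. examples $z_i=(x_i,y_i)\in\mathbb R^d\times\mathbb R^m$, with $t\ge3$. A linear SAE has an encoder $F\in\mathbb R^{k\times d}$, prediction weights $W_p\in\mathbb R^{m\times k}$ and reconstruction weights $W_r\in\mathbb R^{d\times k}$. Its loss on an example is

$$\ell(F,z)=L_p(W_pFx,y)+L_r(W_rFx,x),$$

where $L_p$ is the primary loss and $L_r$ is the reconstruction loss. As in the theorem of [1], $W_p$ and $W_r$ are fixed unless we say otherwise. A *training rule* is any measurable map sending each sample to a minimizer of $\sum_i\ell(F,z_i)$ over $\|F\|_F\le B_F$. Ties may be broken arbitrarily.

Fix a set $I$ of $j$ indices, $1\le j\le t/2$. Form $S'$ from $S$ either by replacing the examples in $I$ with independent copies or by deleting them. Let $F$ and $F'$ be the outputs on $S$ and $S'$. For an independent test example $(x,y)$, we study

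$$\Gamma=\big|L_p(W_pFx,y)-L_p(W_pF'x,y)\big|.$$

For one replacement, this is the quantity that [1, Theorem 1] bounds with high probability. For one deletion, its mean is the hypothesis stability of [2]. Changes of many examples are considered in [5].

We write $\Sigma=\mathbb E[xx^\top]$, and $\|\cdot\|$ for the Euclidean norm or the operator norm.

## 3 Distribution-free stability bounds for SAE

In this section, we bound $\Gamma$ for every bounded distribution. We first explain why existing approaches do not give the rate.

One approach is average stability. Gonen and Shalev-Shwartz [8], following Koren and Levy [9], obtain $O(d/t)$ for unregularized linear models. Their bound concerns the loss at the *removed* example. Recent effective-dimension bounds for nonlinear least squares also concern the training inputs [10].

A second approach compares both models with one fixed predictor, through excess risk or variance [8, 11]. It controls a new point only at the scale of the estimation error, here $\sqrt{d/t}$. Other results for new points assume a model for the inputs [12], or change the algorithm by bagging [13].

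A third approach transfers a bound from the training inputs to new ones by comparing the empirical and population covariances. Without assumptions, the sample may miss a direction of probability $1/t$, so this comparison leaves an error of at least $t^{-1/2}$ in root mean square. For constrained least squares, the corresponding term even carries an unavoidable logarithm [14].

We instead transfer the *first* moment. Half of the shared examples define an ellipsoid containing the difference of the two models, and the other half control the mean absolute prediction over that ellipsoid. The remainder is then $\sqrt d/t$, with no logarithm and no factor depending on the hidden width.

**Primary Result**

The following are Assumptions 1–4 of [1], with convexity of the primary loss made explicit. They are required for all possible examples and all feasible predictions. Proofs are in the appendices.

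**Assumption 1.** $\|x\|\le B_x$, $\|y\|\le B_y$, $\|F\|_F\le B_F$, $\|W_p\|_F\le B_{W_p}$ and $\|W_r\|_F\le B_{W_r}$.

The next two assumptions hold for squared reconstruction error.

**Assumption 2.** $L_r(\cdot,x)$ is $\sigma_r$-Lipschitz.

**Assumption 3.** $L_r(\cdot,x)-\frac c2\|\cdot\|^2$ is convex, for some $c>0$.

The last one links the two tasks. It holds whenever $L_p$ is convex and Lipschitz and $W_r$ has full column rank.

**Assumption 4.** $L_p(\cdot,y)$ is convex, and for all feasible $F,F'$,
$$|L_p(W_pFx,y)-L_p(W_pF'x,y)|\le\sigma_p\|W_r(F-F')x\|.$$

Put

$$\sigma=\sigma_p+\sigma_r,\qquad D=2B_{W_r}B_F,\qquad \kappa=\sigma/c+DB_x .$$

**Theorem 1.** *Under Assumptions 1–4, for every distribution and every training rule,*

$$\mathbb E\,\Gamma\le 34\,\sigma_p\kappa\,\frac{\sqrt{j\min(d,t)}}{t}.\tag{1}$$

*Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta-96d/t$,*

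$$\Gamma\le\frac{12\,\sigma_p\sigma}{c\,t}\sqrt{\frac{jd}{\delta}}.\tag{2}$$

**Remark.** The bound of [1] is at least $2a_0n_0r_0\,\sigma_p\sigma/(ct)$. Here $n_0$ is the size of the representative subset, $r_0$ bounds the sum of squared coefficients, and $a_0$ compares the curvature on the subset with that on the sample. Theorem 1 replaces this product by order $\sqrt d$ and drops both hypotheses that define it. Section 4 shows that no choice of subset gives this gain. Bound (1) is also $O(t^{-1/2})$ in every dimension, even when new inputs are nearly orthogonal to the whole sample.

For extremely small failure probabilities, the bound of [1] can be the smaller one when its extra assumptions hold. Some assumption is necessary in that regime, by Theorem 3. Light tails suffice, and they preserve the factor $\sqrt d$.

**Corollary 1.** *Suppose also that $\mathbb E\exp\big((v^\top x)^2/(K^2v^\top\Sigma v)\big)\le2$ whenever $v^\top\Sigma v>0$. Let $t\ge C_K(d+\log(2/\delta))$, where $C_K$ depends only on $K$. For one replacement, with probability at least $1-4\delta$,*

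$$\Gamma\le\frac{8K^2\sigma_p\sigma\sqrt d\,\log(2/\delta)}{c\,t}.$$

Kernel representations have large $d$ but often have quickly decaying eigenvalues. To exploit this, define the effective dimension

$$d_s=\operatorname{tr}\big(s\Sigma(s\Sigma+B_x^2I_d)^{-1}\big)\le\min(d,s),$$

which is nondecreasing in $s$. We need one more condition, verified in Appendix B for the least-squares and cross-entropy losses treated in [1].

**Assumption S (smoothness).** There are $\bar c\ge c$ and measurable vectors $g_F(z)$, with $\|g_F(z)\|\le\sigma$, such that for all feasible $F,F'$ and $v=W_r(F'-F)x$,

$$\tfrac c2\|v\|^2\le\ell(F',z)-\ell(F,z)-\langle g_F(z),v\rangle\le\tfrac{\bar c}2\|v\|^2 .$$

**Theorem 2.** *Under Assumptions 1–4 and S, for every distribution and every training rule,*

$$\mathbb E\,\Gamma\le58\,\sigma_p\kappa\sqrt{\bar c/c}\;\frac{\sqrt{j(d_t+1)}}{t}.$$

For $j=1$, eigenvalues $O(i^{-\alpha})$ with $\alpha>1$ give $O(t^{-1+1/(2\alpha)})$. Exponentially decaying eigenvalues give $O(\sqrt{\log t}/t)$.

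The proofs also apply when all three matrices are learned. In that case, $\Gamma$ compares the two complete networks.

**Corollary 2.** *Let $k\ge d$, and minimize jointly over $(F,W_p,W_r)$ subject to Assumption 1. Suppose $L_p$ and $L_r$ are both $c$-strongly convex, and respectively $\sigma_p$- and $\sigma_r$-Lipschitz, on feasible predictions. Then Theorem 1 holds for every choice of global minimizers, with $D=2B_F(B_{W_p}^2+B_{W_r}^2)^{1/2}$.*

## 4 Examples with SAE: Tightness of the bounds

We now give SAEs on which the bounds are attained.

**Setup.** Take $k=m=1$, $W_p=1$, $W_r=e_1$, $B_x=1$ and $B_y=B_F=2$. The reconstruction loss is squared error. The primary loss is squared error in (a) and (b) below, and absolute error in (c). Assumptions 1–4 hold with $c=2$, $\sigma_r=6$ and $\sigma_p=8$. In (a) and (b), Assumption S holds with $\bar c=4$. Throughout this section, $S'$ is formed by replacement.

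**Theorem 3.** *There are absolute constants $c_0,C_0>0$ such that the following hold.*

*(a) Let $t\ge C_0d^2$. There is a distribution for which every training rule and every $j\le t/2$ satisfy*
$$\Pr\big(\Gamma\ge c_0\sqrt{jd}/t\big)\ge c_0.$$
*For each $\delta\in[C_0^2d^4/t^2,1]$, there is a distribution for which every training rule satisfies, with $j=1$,*
$$\Pr\big(\Gamma\ge c_0\sqrt{d/\delta}\,/t\big)\ge c_0\delta.$$

*(b) Let $d\ge2$, $r=\min(d,t)$ and $\frac12=\lambda_1\ge\dots\ge\lambda_d\ge0$. There are a distribution with $\Sigma\preceq\operatorname{diag}(\lambda_i)$ and a training rule such that, with $j=1$,*
$$\mathbb E\,\Gamma\ge\frac1{32t}\Big(\sum_{i=2}^r\min(1,t\lambda_i)\Big)^{1/2}.$$
*When all $\lambda_i=\frac12$, also $\Pr\big(\Gamma\ge(r-1)^{-1/2}\big)\ge(r-1)/(32t)$.*

*(c) Let $d\ge t\ge C_0$. There is a distribution for which every training rule satisfies $\Pr(\Gamma\ge t^{-1/2})\ge c_0$, with $j=1$.*

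**Overall results.** Part (b) with all $\lambda_i=\frac12$ matches (1), for $j=1$ and all $d\ge2$, $t\ge3$. It also shows that (2) needs an exceptional probability of order $d/t$. With $\lambda_i=\frac12i^{-\alpha}$ and $d\ge t^{1/\alpha}$, it matches the rate $t^{-1+1/(2\alpha)}$ of Theorem 2. Part (a) shows that the factors $\sqrt j$ and $\delta^{-1/2}$ are necessary. By (a) and (c), no way of breaking ties improves (1) for $j=1$ when $d\lesssim\sqrt t$ or $d\ge t$.

**Comparison with representative points.** The proof in [1] applies the same representation to the test input and to the removed input, so it bounds the change in reconstruction at both by the same number. In the first example of part (a), which is isotropic, the change at the removed input is at least $d/(3t)$ with probability at least $0.49$. That argument therefore loses a factor of order $\sqrt d$ here, whichever subset is used.

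**Joint training with a bottleneck.** The width condition in Corollary 2 cannot be relaxed. The obstruction is a tie between population minimizers, a known source of $t^{-1/2}$ instability in finite classes [20, 21].

**Proposition 1.** *Let $1\le k<d$, let both losses be squared error, and let the three weight bounds be at least $\sqrt{k+1}$. There are a bounded distribution and $c_k>0$ such that every rule returning a joint global minimizer satisfies $\Pr(\Gamma\ge\frac12)\ge c_k/\sqrt t$, for $j=1$ and all large $t$.*

## 5 Conclusion

We showed that the linear SAE of [1] is stable for every bounded distribution, with worst-case rate $\Theta(\sqrt{\min(d,t)}/t)$. Representative points are not needed. The results concern exact minimizers, and they do not assert that reconstruction lowers the primary risk. For $\sqrt t\ll d\ll t$, our lower bound uses a particular way of breaking ties. Whether the minimum-norm rule does better in that range remains open.

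## References

[1] L. Le, A. Patterson, M. White. Supervised autoencoders: Improving generalization performance with unsupervised regularizers. NeurIPS, 2018.

[2] O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.

[3] L. Devroye, T. Wagner. Distribution-free inequalities for the deleted and holdout error estimates. IEEE Trans. Inf. Theory, 1979.

[4] R. F. Barber, E. Candès, A. Ramdas, R. Tibshirani. Predictive inference with the jackknife+. Ann. Statist., 2021.

[5] R. Liang, R. F. Barber. Algorithmic stability implies training-conditional coverage for distribution-free prediction methods. arXiv:2311.04295.

[6] T. Liu, D. Tao, M. Song, S. Maybank. Algorithm-dependent generalization bounds for multi-task learning. IEEE TPAMI, 2017.

[7] D. Jarrett, M. van der Schaar. Target-embedding autoencoders for supervised representation learning. ICLR, 2020.

[8] A. Gonen, S. Shalev-Shwartz. Average stability is invariant to data preconditioning. Implications to exp-concave empirical risk minimization. arXiv:1601.04011.

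[9] T. Koren, K. Levy. Fast rates for exp-concave empirical risk minimization. NeurIPS, 2015.

[10] A. Kharel, I. Kuzborskij, P. Rebeschini, Y. Abbasi-Yadkori. Generalization in nonlinear least squares via learned feature geometry. arXiv:2606.08799.

[11] G. Kur, E. Putterman, A. Rakhlin. On the variance, admissibility, and stability of empirical risk minimization. arXiv:2305.18508.

[12] L. Steinberger, H. Leeb. Conditional predictive inference for stable algorithms. arXiv:1809.01412.

[13] J. Soloff, R. F. Barber, R. Willett. Bagging provides assumption-free stability. arXiv:2301.12600.

[14] T. Vaškevičius, N. Zhivotovskiy. Suboptimality of constrained least squares and improvements via non-linear predictors. arXiv:2009.09304.

[15] T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. COLT, 2015.

[16] J. Forster, M. Warmuth. Relative expected instantaneous loss bounds. JCSS, 2002.

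[17] J. Mourtada, L. Rosasco. An elementary analysis of ridge regression with random design. C. R. Mathématique, 2022.

[18] A. Caponnetto, E. De Vito. Optimal rates for the regularized least-squares algorithm. Found. Comput. Math., 2007.

[19] A. Argyriou, T. Evgeniou, M. Pontil. Convex multi-task feature learning. Machine Learning, 2008.

[20] S. Kutin, P. Niyogi. Almost-everywhere algorithmic stability and generalization error. UAI, 2002.

[21] B. Rubinstein, A. Simma. On the stability of empirical risk minimization in the presence of multiple risk minimizers. arXiv:1002.2044.

[22] R. Meir, T. Zhang. Generalization error bounds for Bayesian mixture algorithms. JMLR, 2003.

[23] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

## A Proof of Main Theorem

By Assumption 4, both losses depend on $F$ only through $M=W_rF$. Write $\ell(M,z)$ for the total loss and $\ell_p(M,z)$ for the primary loss. Besides $\|x\|\le B_x$, the proof uses only three properties.

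- **(P1)** $M$ ranges over a compact convex set $\mathcal M\ni0$ of Frobenius diameter at most $D$.
- **(P2)** $\ell$ and $\ell_p$ are Lipschitz with respect to $\|(M-M')x\|$, with constants $\sigma$ and $\sigma_p$.
- **(P3)** $M\mapsto\ell(M,z)-\frac c2\|Mx\|^2$ is convex.

Subtracting their values at $M=0$, we may assume the losses are bounded. Let $M,M'$ be the outputs on $S,S'$, and let $\Delta=M-M'$. Then $\Gamma\le\sigma_p\|\Delta x\|$. We first bound $\Delta$ on the shared examples and then pass to the test point.

**Part 1: The change on the shared examples**

Suppose $M$ minimizes $\sum_i\ell(\cdot,z_i)$, and let $N\in\mathcal M$. Apply (P3) at $(1-\tau)M+\tau N$, use minimality, divide by $\tau$ and let $\tau\downarrow0$. This gives

$$\sum_i\big[\ell(N,z_i)-\ell(M,z_i)\big]\ge\frac c2\sum_i\|(N-M)x_i\|^2.\tag{3}$$

In particular, all minimizers have the same fitted values, and hence the same losses on the sample. So $\mathbb E\,\ell(M,z_i)$ does not depend on $i$, however ties are broken.

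Let $R(M)=\mathbb E_z\ell(M,z)$. For the output $M_s$ on $s$ examples, put

$$R_s=\mathbb E R(M_s),\qquad \hat R_s=\mathbb E\,\ell(M_s,z_1),\qquad G_s=R_s-\hat R_s .$$

Note that $\hat R_s\le\min_{\mathcal M}R\le R_{s'}$ for all $s,s'$. The first lemma is the argument of [8], written for vector outputs.

**Lemma 1.** $G_s\le4\sigma^2\min(d,s)/(cs)$.

*Proof.* In this proof, take a sample of size $s$ and replace $z_1$ by $z_1'$. Let

$$A=x_1'x_1'^\top+\sum_{i\le s}x_ix_i^\top,\qquad h=x_1^\top A^+x_1,\qquad h'=x_1'^\top A^+x_1',$$

where $A^+$ is the pseudoinverse. The $s+1$ leverages are exchangeable and sum to $\operatorname{rank}A$. Hence $\mathbb Eh=\mathbb Eh'\le\min(d,s)/s$.

Let $Z=\ell(M',z_1)-\ell(M,z_1)+\ell(M,z_1')-\ell(M',z_1')$, so that $\mathbb EZ=2G_s$. Add (3) for the two samples, then use (P2) and Cauchy–Schwarz:

$$\tfrac c2\|\Delta A^{1/2}\|_F^2\le Z\le\sigma(\sqrt h+\sqrt{h'})\|\Delta A^{1/2}\|_F .$$

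Therefore

$$\|\Delta A^{1/2}\|_F\le\frac{2\sigma}c(\sqrt h+\sqrt{h'}),\tag{4}$$

and $Z\le4\sigma^2(h+h')/c$. Take expectations. ∎

Applying (4) to $\ell_p$ in the same way bounds the expected generalization gap of the primary task by $4\sigma_p\sigma\min(d,s)/(cs)$.

We return to the samples $S,S'$ of the theorem.

**Lemma 2.** *If $t'$ is the size of $S'$, then* $c\,\mathbb E\sum_{i\notin I}\|\Delta x_i\|^2\le j(G_t+G_{t'})$.

*Proof.* Add (3) for $S$ and $S'$. The losses on shared examples cancel, and the quadratic terms sum to at least $c\sum_{i\notin I}\|\Delta x_i\|^2$. For replacement, the remaining losses are

$$\sum_{i\in I}\big[\ell(M',z_i)-\ell(M,z_i)+\ell(M,z_i')-\ell(M',z_i')\big],$$

with mean $2jG_t$. For deletion, only the first two terms of each summand occur. The mean is then $j(R_{t'}-\hat R_t)\le j(G_{t'}+G_t)$, because $\hat R_{t'}\le R_t$. ∎

**Part 2: From the shared examples to a new one**

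The next lemma takes the place of the representative subset. The matrix in it may depend on the sample in any way.

**Lemma 3.** *Let $x_1,\dots,x_{2n}$ be i.i.d. with norm at most $B_x$. Let $\Delta$ be a random matrix with $\|\Delta\|_F\le D$. Let $x$ be a further copy, independent of all of these, and put $Q=\sum_{i\le2n}\|\Delta x_i\|^2$. Then, for every $\theta>0$,*

$$\mathbb E\|\Delta x\|\le4\sqrt{\frac{\mathbb EQ}n}+\frac{4DB_x\sqrt{d_{n+1}}}n,\tag{5}$$

$$\Pr(\|\Delta x\|>\theta)\le\frac{2\,\mathbb EQ}{n\theta^2}+\frac{16d}n.\tag{6}$$

*Proof.* **An offset inequality.** We use a Rademacher bound with a quadratic offset, in the spirit of [15]. Let $u,u_1,\dots,u_n$ be bounded i.i.d. vectors in the range of a fixed matrix $H\succeq0$, and let $\psi$ be $K$-Lipschitz. Define

$$Y=\sup_w\Big\{\mathbb E\psi(w^\top u)-\frac1n\sum_i\psi(w^\top u_i)-\frac{w^\top Hw}n\Big\}.$$

With independent uniform signs $\varepsilon_i$,

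$$\begin{aligned}\mathbb EY&\le\frac1n\,\mathbb E\sup_w\Big\{2\sum_i\varepsilon_i\psi(w^\top u_i)-w^\top Hw\Big\}\\&\le\frac1n\,\mathbb E\sup_w\Big\{2K\,w^\top\sum_i\varepsilon_iu_i-w^\top Hw\Big\}=K^2\,\mathbb E[u^\top H^+u].\end{aligned}\tag{7}$$

The first step is symmetrization, with the offset divided equally between the sample and its independent copy. The second is contraction with an additive term [22]. To check it, average over one sign at a time and use

$$\sup_{w,w'}\{f(w)+f(w')+\psi(w^\top u_i)-\psi(w'^\top u_i)\}\le\sup_{w,w'}\{f(w)+f(w')+K(w-w')^\top u_i\},$$

which holds for any $f$ by the Lipschitz property and the symmetry between $w$ and $w'$.

Now let $A_1=\sum_{i\le n}x_ix_i^\top$. We apply (7) to $x_{n+1},\dots,x_{2n}$, conditionally on $A_1$. Below, $\gamma$ is an independent standard Gaussian vector.

**Obtaining (5).** Let $q=x^\top(A_1+B_x^2I_d)^{-1}x$, so $q\le1$. Put $A_2=A_1+xx^\top$. By the Sherman–Morrison formula,

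$$q\le\frac{2q}{1+q}=2x^\top(A_2+B_x^2I_d)^{-1}x.$$

As in [16, 17], use exchangeability and the concavity of $A\mapsto\operatorname{tr}(A(A+B_x^2I_d)^{-1})$ to get

$$\mathbb Eq\le\min(1,\,2d_{n+1}/n).$$

Take $\psi=|\cdot|$ and $H=\eta(A_1+B_x^2I_d)$, with $\eta>0$ deterministic. Then (7) gives $\mathbb EY\le\mathbb Eq/\eta$, and simultaneously for all $w$,

$$\mathbb E_x|w^\top x|\le\frac1n\sum_{i>n}|w^\top x_i|+\frac\eta n\,w^\top(A_1+B_x^2I_d)w+Y.$$

Substitute $w=\sqrt{\pi/2}\,\Delta^\top\gamma$, for which $\mathbb E_\gamma|w^\top v|=\|\Delta v\|$ for every $v$. Averaging and using Cauchy–Schwarz,

$$\mathbb E\|\Delta x\|\le\sqrt{\frac{\mathbb EQ}n}+\frac{\pi\eta}{2n}\big(\mathbb EQ+D^2B_x^2\big)+\frac{\mathbb Eq}\eta .$$

The infimum over $\eta$ of the last two terms is

$$\sqrt{\frac{2\pi\,\mathbb Eq\,(\mathbb EQ+D^2B_x^2)}n}\le\sqrt{\frac{2\pi\,\mathbb EQ}n}+\frac{2\sqrt\pi\,DB_x\sqrt{d_{n+1}}}n .$$

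Since $1+\sqrt{2\pi}<4$ and $2\sqrt\pi<4$, this proves (5).

**Obtaining (6).** Let $q_0(x)=x^\top A_1^+x$ if $x$ lies in the range of $A_1$, and $q_0(x)=\infty$ otherwise. Then $x^\top A_2^+x=q_0/(1+q_0)$, read as $1$ when $q_0=\infty$. By exchangeability, $\mathbb E\min(1,q_0)\le2d/n$.

Apply (7) with $H=A_1$, $u=x\mathbf 1\{q_0(x)\le1\}$ and the 2-Lipschitz function $\psi(a)=\min(a^2,1)$. We have $\psi(w^\top x)\le\psi(w^\top u)+\mathbf 1\{q_0(x)>1\}$ and $\psi(w^\top u)\le(w^\top x)^2$. So, for all $w$,

$$\mathbb E_x\psi(w^\top x)\le\frac1n\sum_{i\le2n}(w^\top x_i)^2+Y',$$

where $Y'=Y+\Pr_x(q_0>1)$ satisfies

$$\mathbb EY'\le4\,\mathbb E[q_0\mathbf 1\{q_0\le1\}]+\Pr(q_0>1)\le8d/n.$$

Substitute $w=\Delta^\top\gamma/\theta$. If $\|\Delta x\|>\theta$, then

$$\mathbb E_\gamma\psi(w^\top x)\ge\mathbb E\min(\gamma_1^2,1)=1-\sqrt{2/(\pi e)}>\tfrac12.$$

Taking expectations proves (6). ∎

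**Putting the two parts together**

Take $n=\lceil t/6\rceil$. For $t\ge3$, we have $2n\le\lceil t/2\rceil\le t-j$ and $n+1\le t$. Apply Lemma 3 to the first $2n$ shared inputs. Since $t/2\le t'\le t$, Lemmas 1 and 2 give

$$\frac{\mathbb EQ}n\le\frac{72\,\sigma^2j\min(d,t)}{c^2t^2}.$$

By (5),

$$\mathbb E\|\Delta x\|\le\frac{34(\sigma/c)\sqrt{j\min(d,t)}+24DB_x\sqrt{d_t}}t,$$

which implies (1). Taking $\theta=12\sigma\sqrt{jd/\delta}/(ct)$ in (6) gives (2). ∎

## B Refinements and specific constants

**Proof of Theorem 2.** We replace Lemma 1 by the estimate

$$G_s\le4\bar c\kappa^2(d_s+1)/s,\tag{8}$$

using second-moment calculations familiar from kernel regression [18].

Let $M_*$ minimize $R$ over $\mathcal M$, and let $g(z)$ be the vector of Assumption S at $M_*$. Put $E=M_s-M_*$ and $b=\langle\mathbb E[g(z)x^\top],E\rangle$. Minimality of $M_*$ and the upper inequality in Assumption S, applied at $M_*+\tau E$ with $\tau\downarrow0$, give $b\ge0$.

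Let $\hat\Sigma=\frac1s\sum_ix_ix_i^\top$, $\mu=B_x^2/s$ and $\Sigma_\mu=\Sigma+\mu I_d$. Define

$$U=\Big\|\Big(\frac1s\sum_ig(z_i)x_i^\top-\mathbb E[g(z)x^\top]\Big)\Sigma_\mu^{-1/2}\Big\|_F,\qquad V=\|(\hat\Sigma-\Sigma)\Sigma_\mu^{-1/2}\|_F,\qquad \rho=\|E\Sigma_\mu^{1/2}\|_F .$$

Since $\mathbb E[x^\top\Sigma_\mu^{-1}x]=d_s$, independence gives $\mathbb EU^2\le\sigma^2d_s/s$ and $\mathbb EV^2\le B_x^2d_s/s$. Write $\hat R$ for the empirical risk. By Assumption S,

$$0\ge\hat R(M_s)-\hat R(M_*)\ge b-U\rho+\tfrac c2\|E\hat\Sigma^{1/2}\|_F^2,\qquad R(M_s)-R(M_*)\le b+\tfrac{\bar c}2\rho^2.\tag{9}$$

The first chain and $b\ge0$ imply

$$\rho^2=\|E\hat\Sigma^{1/2}\|_F^2+\operatorname{tr}\big(E(\Sigma-\hat\Sigma)E^\top\big)+\mu\|E\|_F^2\le(2U/c+DV)\rho+\mu D^2 .$$

Thus $\rho\le2U/c+DV+\sqrt\mu D$, and $\mathbb E\rho^2\le4\kappa^2(d_s+1)/s$.

Subtract the two estimates in (9) and use $\mathbb E\hat R(M_*)=R(M_*)$. This gives $G_s\le\mathbb E[U\rho]+\frac{\bar c}2\mathbb E\rho^2$. Cauchy–Schwarz and $\sigma\le\bar c\kappa$ prove (8).

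Lemma 2 now gives $\mathbb EQ/n\le72(\bar c/c)\kappa^2j(d_t+1)/t^2$. Inequality (5) proves the theorem, with constant $34+24$. ∎

**Proof of Corollary 1.** Work in the range of $\Sigma$. For a fixed nonzero matrix $N$, the ratio $\|Nx\|^2/\|N\Sigma^{1/2}\|_F^2$ is a convex combination of the ratios $(v^\top x)^2/(v^\top\Sigma v)$ over its nonzero rows. By Jensen's and Markov's inequalities, with probability at least $1-\delta$,

$$\|Nx\|^2\le K^2\|N\Sigma^{1/2}\|_F^2\log(2/\delta).\tag{10}$$

By [23, Theorem 5.39], a $t\times d$ matrix with independent isotropic sub-Gaussian rows has least singular value at least $\sqrt t-C\sqrt d-a$ with probability at least $1-2e^{-a^2/C}$, for every $a\ge0$. Here $C$ depends only on the sub-Gaussian constant. So the matrix $A$ in (4) satisfies $A\succeq t\Sigma/2$ with probability at least $1-\delta$.

Apply (10) with $N=\Sigma^{-1/2}$ to the removed input and its replacement. This gives $h,h'\le2K^2d\log(2/\delta)/t$. Then (4) yields

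$$\|\Delta\Sigma^{1/2}\|_F\le\frac{8\sigma K\sqrt{d\log(2/\delta)}}{ct}.$$

Finally, apply (10) to the test input with $N=\Delta$, and take a union bound over the four events. ∎

**Proof of Corollary 2.** Let $W$ be $W_p$ stacked above $W_r$, and let $\mathcal M$ be the set of feasible products $WF$. It is compact and has diameter at most $D$. Properties (P2) and (P3) follow from the hypotheses on the losses. It remains to prove convexity, a phenomenon known from multi-task feature learning [19].

Given feasible $(W,F)$, $(W',F')$ and $\tau\in[0,1]$, put

$$\tilde W=\begin{bmatrix}\sqrt\tau\,W&\sqrt{1-\tau}\,W'\end{bmatrix},\qquad\tilde F=\begin{bmatrix}\sqrt\tau\,F\\\sqrt{1-\tau}\,F'\end{bmatrix}.$$

These satisfy all three norm bounds. Since $\operatorname{rank}\tilde F\le d\le k$, there is $O\in\mathbb R^{2k\times k}$ with orthonormal columns and $OO^\top\tilde F=\tilde F$. Then $(\tilde WO,O^\top\tilde F)$ is feasible, and its product is $\tau WF+(1-\tau)W'F'$. So (P1) holds and Appendix A applies. ∎

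**Specific constants.** Let $L_r$ be squared error, so that $c=2$ and $\sigma_r=2B_x(B_{W_r}B_F+1)$, as in [1]. Suppose $W_r$ has full column rank, and put $P=W_pW_r^+$. Then $W_p=PW_r$. Take $g=\nabla L_r+P^\top\nabla L_p$. Bounding the gradient and Hessian of $L_p$ verifies Assumptions 4 and S with the following constants.

1. For squared error, $\sigma_p=2\|P\|(B_{W_p}B_FB_x+B_y)$ and $\bar c=2+2\|P\|^2$.
2. For a sum of $m$ logistic cross-entropies, $\sigma_p=\sqrt m\,\|P\|$ and $\bar c=2+\|P\|^2/4$.

## C Proofs of the lower bounds

Write $x^{(1)}$ for the first coordinate of $x$. In the setup of Theorem 3, the reconstruction loss is $(Fx-x^{(1)})^2$ plus a term independent of $F$. We omit that term.

**Proof of Theorem 3(a).** With probability $p$, let $x$ be uniform on $\{\pm d^{-1/2}\}^d$. Otherwise let $x=0$. Let $y=x^{(1)}+\xi$, with $\xi$ an independent uniform sign. In terms of $w=F^\top-e_1$, the loss is $(w^\top x-\xi)^2+(w^\top x)^2$. Every $w$ with $\|w\|\le1$ is feasible.

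Condition on which inputs are nonzero. Suppose that $S$ has $T\ge10^4d^2$ nonzero inputs, that $N\ge1$ of them have indices in $I$, and that the test input is nonzero. We claim that

$$\Pr\big(\Gamma\ge\sqrt{Nd}/(3T)\big)\ge1/800.\tag{11}$$

Let $A=\sum_ix_ix_i^\top$, $v=\sum_i\xi_ix_i$ and $v_I=\sum_{i\in I}\xi_ix_i$. We have $\mathbb E\|(d/T)A-I_d\|_F^2\le d^2/T$ and $\mathbb E\|v\|^2=T$. So the events

$$\mathcal E_1=\{\|(d/T)A-I_d\|_F\le\tfrac12\},\qquad\mathcal E_2=\{\|v\|\le T/d\}$$

fail with total probability at most $5d^2/T$. When both hold, $\tilde w=\frac12A^{-1}v$ has norm at most $1$ and is the unique minimizer.

Fix training inputs satisfying $\mathcal E_1$. Both $\|v_I\|^2$ and $(a^\top x)^2$, for fixed $a$, have second moment at most three times their squared mean. By the Paley–Zygmund inequality, each is at least half its mean with probability at least $1/12$. Apply this first to $v_I$, and then to $x$ with $a=A^{-1}v_I$. With probability at least $1/144$,

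$$\big|\tfrac12x^\top A^{-1}v_I\big|\ge\frac12\cdot\frac1{\sqrt{2d}}\cdot\frac{2d}{3T}\cdot\sqrt{\frac N2}=\frac{\sqrt{Nd}}{6T}.$$

The output $w'$ on $S'$ does not depend on $(\xi_i)_{i\in I}$. Reversing these signs negates $\frac12x^\top A^{-1}v_I$ and preserves the rest of $(\tilde w-w')^\top x$. Hence $|(\tilde w-w')^\top x|\ge\sqrt{Nd}/(6T)$ with probability at least $1/288$. Allowing for failure of $\mathcal E_1$ or $\mathcal E_2$, the same holds for the actual output $w$ with probability at least $1/400$. Finally,

$$\Gamma=\big|(w^\top x)^2-(w'^\top x)^2-2\xi(w-w')^\top x\big|\ge2|(w-w')^\top x|$$

for at least one value of the test sign $\xi$. This proves (11).

Let $C_0\ge2\cdot10^4$. For the first assertion, take $p=1$, so that $T=t$ and $N=j$. For the second, take $p=\sqrt\delta$. The removed input and the test input are both nonzero with probability $\delta$. Given this, Chebyshev's inequality puts $T$ in $[pt/2,2pt]$ with probability at least $\frac12$, and (11) applies.

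For the comparison in Section 4, take $p=1$ and $I=\{1\}$. On $\mathcal E_1$, we have $\frac12x_1^\top A^{-1}x_1\ge d/(3t)$. Reversing $\xi_1$ shows that $|(w-w')^\top x_1|\ge d/(3t)$ with probability at least $\frac12-5d^2/t\ge0.49$. ∎

**Proof of Theorem 3(b).** Let $a_i=\min(1,t\lambda_i)^{1/2}$ for $2\le i\le r$, and let $a_i=0$ otherwise. We may assume $a\ne0$. Let $J$ take each value in $\{2,\dots,r\}$ with probability $1/t$, and the value $1$ otherwise. With an independent uniform sign $\xi$, set

$$x=(\xi e_1+a_Je_J)/\sqrt2,\qquad y=-x^{(1)}.$$

Then $\Sigma$ is diagonal, with entries $\frac12$ and $a_i^2/(2t)\le\lambda_i$. The total loss is $2(Fx)^2+1$. So every feasible $F$ that vanishes on the training inputs is a minimizer.

Return $F=0$ if the product of the training signs is $+1$. Otherwise, set $F_i=a_i/\|a\|$ on coordinates where all training inputs vanish, and $F_i=0$ elsewhere.

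Fix $i\in\{2,\dots,r\}$. The following events are independent.

- The sign products of $S$ and $S'$ differ. This has probability $\frac12$.
- None of the $t+1$ training examples has $J=i$. This has probability $(1-1/t)^{t+1}\ge\frac18$.
- The test example has $J=i$ and $\xi=1$. This has probability $\frac1{2t}$.

When all three occur, the target is $-1/\sqrt2$ and the two predictions are $0$ and $a_i^2/(\sqrt2\|a\|)$. Thus $\Gamma\ge a_i^2/\|a\|$. These events are disjoint for different $i$, and summing over $i$ proves both assertions. ∎

**Proof of Theorem 3(c).** Take $d=t$. For larger $d$, pad the inputs with zeros. Let $\zeta=(x,\eta)$ be uniform on the unit sphere of $\mathbb R^{t+1}$, and set $y=x^{(1)}+\eta/\sqrt t$. With $w=F^\top-e_1$, the loss is

$$|w^\top x-\eta/\sqrt t|+(w^\top x)^2.$$

For $t\ge4$, this is minimized exactly when $w^\top x=\eta/\sqrt t$.

Let $v$ be a unit normal to $\zeta_1,\dots,\zeta_t$, with a uniformly random sign. Almost surely, $w=-v_{1:t}/(\sqrt t\,v_{t+1})$ is the unique vector minimizing every training loss. If $\sqrt t\,|v_{t+1}|\ge1$, it is feasible, so every training rule predicts with it. Its primary test loss is

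$$\frac{|v^\top\zeta|}{\sqrt t\,|v_{t+1}|}.$$

Define $v'$ likewise for $S'$. The orthogonal complement of the $t-1$ shared vectors is a uniformly random plane. Given that plane, $v$ and $v'$ are independent uniform unit vectors in it. So their angle $\varphi$ is uniform on $[0,\pi]$, and the law of the pair is rotation invariant.

Given $\varphi$, the pairs $\sqrt t\,(v_{t+1},v'_{t+1})$ and $\sqrt t\,(v^\top\zeta,v'^\top\zeta)$ are independent. As $t\to\infty$, each converges in law to a pair of standard Gaussians with correlation $\cos\varphi$. The limit gives positive mass to every nonempty open set. Hence, for all large $t$, with probability at least an absolute constant,

$$\sqrt t\,|v_{t+1}|,\ \sqrt t\,|v'_{t+1}|\in(1,2),\qquad\sqrt t\,|v^\top\zeta|>4,\qquad\sqrt t\,|v'^\top\zeta|<1 .$$

On this event, one test loss exceeds $2/\sqrt t$ and the other is less than $1/\sqrt t$. ∎

**Proof of Proposition 1.** Use the examples

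$$(x_{[0]},y_{[0]})=(0,0),\qquad(x_{[1]},y_{[1]})=(e_1,1)/\sqrt2,\qquad(x_{[i]},y_{[i]})=(e_i,0)\quad(2\le i\le k+1).$$

Types $0,1,2$ each have probability $1/(2k+1)$, and every other type has twice that probability.

The stacked targets $\tau_i=(y_{[i]},x_{[i]})$, $i\ge1$, are orthonormal. If type $i$ occurs $N_i$ times, the objective is the squared Frobenius distance between the matrices with columns $\sqrt{N_i}\,WFx_{[i]}$ and $\sqrt{N_i}\,\tau_i$. The first matrix has rank at most $k$.

Suppose the smallest of $N_1,\dots,N_{k+1}$ is unique. By the Eckart–Young theorem, the unique best rank-$k$ approximation sets that column to zero and keeps the others. This fit is feasible: for each retained type, give $F$ the row $e_i^\top/\|x_{[i]}\|$ and $W$ the column $\tau_i$. Then $\|F\|_F^2\le k+1$ and $\|W\|_F^2=k$.

Among the $t-1$ shared examples, $N_1-N_2$ is a lazy symmetric random walk, so it equals zero with probability $\Omega_k(t^{-1/2})$. Except with exponentially small probability, also $N_i>N_1$ for all $i\ge3$. Independently, with probability $(2k+1)^{-3}$, the removed example has type 1, its replacement has type 2, and the test example has type 1.

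When all these events occur, the network trained on $S$ discards type 2 and has primary test loss $0$. The network trained on $S'$ discards type 1 and has primary test loss $\frac12$. ∎
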